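\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Circulant complex Hadamard matrices]{Circulant complex Hadamard matrices: superpolynomial growth along almost all primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The edge of the glow of the Fourier matrix $F_N$ is reached exactly at the first rows of the circulant complex Hadamard matrices of order $N$. For $N$ prime there are finitely many of these, up to scalars. We prove that, with $\varepsilon=10^{-8}$, all but $O(x^{1-\varepsilon})$ of the primes $N\leq x$ admit at least $\exp(N^\varepsilon)$ inequivalent such matrices. Up to equivalence, they all lie within entrywise distance $N^{-1/2-\varepsilon}$ of $F_N$. They come from resonances between four frequencies, which we construct from pairs of binary quadratic forms.
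\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

A matrix $H\in M_N(\mathbb T)$ is called complex Hadamard when $HH^*=N\cdot 1$. Two such matrices are equivalent when they differ by unitary monomial matrices acting on the left and on the right. The standard example is $F_N=(\omega^{xy})$, with $\omega=e^{2\pi i/N}$. A circulant matrix $H_{xy}=\xi(y-x)$ is Hadamard precisely when $\xi$ is biunimodular, meaning that both $\xi$ and $F_N\xi/\sqrt N$ belong to $\mathbb T^N$. These vectors are also known as CAZAC sequences, and their study goes back to a question of Enflo from 1983. See \cite{bjo}, \cite{frz}.

The glow of $F_N$, studied by Banica in \cite{ban}, is the law of $\Omega=\sum_{xy}a_xb_y\omega^{xy}$, with $a,b\in\mathbb T^N$ random. We have $|\Omega|\leq N^{3/2}$, with equality exactly when $b$ is biunimodular and $a$ is proportional to $\overline{F_Nb}$. So the set where the glow reaches its edge is a union of $C_N$ disjoint $2$-tori, where:
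$$C_N=\#\left\{\xi\in\mathbb T^N\ {\rm biunimodular}\ \Big|\ \xi(0)=1\right\}$$

Estimating $C_N$ is one of the two motivations given in \cite{ban} for computing the moments of the glow, and it is also the subject of \cite{bns}. The following is known:
\begin{enumerate}
\item If $N$ is not squarefree then $C_N=\infty$, by Bj\"orck and Saffari \cite{bsa}. If $N$ is prime then $C_N\leq\binom{2N-2}{N-1}$, by Haagerup \cite{haa}.

\item For $N$ an odd prime there are $N(N-1)$ Gaussian vectors $\omega^{dx^2+d'x}$. There are also examples built from cyclotomic classes of small index \cite{bjo}, \cite{bha}. Benoist \cite{ben} proved by Floer homology that further examples exist.

\item A theorem of Cho \cite{cho} would give $C_N\geq2^{N-1}$ if the Clifford torus and its Fourier transform were transverse. This hypothesis is not available for large $N$, and without it the theorem does not count distinct points.
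\end{enumerate}

As far as we know, all the lower bounds proved along infinite sets of primes are polynomial in $N$. We obtain here a stretched exponential bound, for almost all primes:

\bigskip

\noindent {\bf Theorem.} {\em Let $\varepsilon=10^{-8}$. For all but $O(x^{1-\varepsilon})$ of the primes $N\leq x$, there are at least
$$\exp(N^\varepsilon)$$
pairwise inequivalent symmetric circulant complex Hadamard matrices of order $N$. Each of them is equivalent to a matrix $H$ with $\max_{xy}|H_{xy}-\omega^{xy}|\leq N^{-1/2-\varepsilon}$.}

\bigskip

The last assertion should be compared with the fact that, for $N$ prime, $F_N$ is isolated among the complex Hadamard matrices, up to equivalence \cite{tzy}.

The proof starts from a Gaussian vector. The linearized Hadamard equations at this vector are diagonal in the Fourier basis. Their small eigenvalues correspond to the frequencies $m$ for which $rm^2$ is small modulo $N$, for a certain fixed $r$. There are three steps:
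\begin{enumerate}
\item We construct many quadruples of such frequencies with $s_1+s_2=s_3+s_4$, coupled with unusual strength. After rescaling, their amplitudes satisfy to leading order the system $\lambda_ic_i=\prod_{j\neq i}c_j$, which has $8$ nonzero real solutions.

\item By averaging over $N$, we show that most quadruples interact only weakly with the other small eigenvalues. We then select about $N^\varepsilon$ quadruples which interact only weakly with each other.

\item We choose one of the $8$ solutions on each quadruple, and we correct the sum to an exact solution.
\end{enumerate}

The separation of resonant from nonresonant frequencies, and the use of Schur complements, are borrowed from the work of Craig--Wayne \cite{cwa} and Bourgain \cite{bou} on small divisors. The only nonelementary inputs are the large sieve, and a theorem of Gallagher on primes in progressions. We have not tried to optimize the exponents.

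Section 1 reduces the problem to a scalar equation. Sections 2, 3, 4 carry out the three steps above, and Section 5 discusses what remains open.

\section{Circulant matrices}

Let $N$ be an odd prime, and let $r$ be an odd integer prime to $N$. We set $\Gamma=\mathbb Z_{2N}$ and $\Gamma^*=\Gamma-\{0,N\}$. Functions on $\Gamma$ are written $f=\sum_mf_m\chi_m$, with $\chi_m(x)=e^{\pi imx/N}$. The spectrum of $f$ is the set of $m$ with $f_m\neq0$.

\begin{definition}
For $m\in\Gamma$, we let $\nu(m)\in(-N,N]$ be the integer given by:
$$\nu(m)\equiv rm^2+N\pmod{2N}$$
We let $\mathcal X$ be the space of real even functions on $\Gamma$ with spectrum in $\Gamma^*$.
\end{definition}

Thus $\nu(N)=0$, $\nu(0)=N$, and $0<|\nu(m)|<N$ on $\Gamma^*$. The equation to be solved is as follows:

\begin{proposition}\label{red}
Let $z\in\mathcal X$ with $\|z\|_\infty<1$, set $g=1-\sqrt{1-z^2}$, and assume that
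\begin{equation}\label{main}
z_m=\cot\left(\frac{\pi\nu(m)}{2N}\right)g_m\qquad(m\in\Gamma^*).
\end{equation}
Let $8rd\equiv1\pmod N$. Then $z$ produces an even biunimodular vector $\xi$ on $\mathbb Z_N$, with $|\xi(x)-\omega^{dx^2}|\leq2\|z\|_\infty$. Distinct solutions $z$ produce non-proportional vectors.
\end{proposition}

\begin{proof}
The function $\psi=1-g+iz$ is unimodular. For $m\in\Gamma^*$, with $\phi=\pi\nu(m)/2N$, we have $\psi_m=(-1+i\cot\phi)g_m$ and $(\bar\psi)_m=(-1-i\cot\phi)g_m$. Therefore:
$$(\bar\psi)_m=-e^{-2i\phi}\psi_m=e^{-\pi irm^2/N}\psi_m$$

Let $f$ be the restriction of $\psi$ to the even elements of $\Gamma$, and $f'$ the restriction of $\bar\psi$ to the odd ones. We view both as functions on $\mathbb Z_N$, by reduction modulo $N$. Their Fourier coefficients are $\hat f(p)=\psi_{2p}+\psi_{2p+N}$ and $\hat f'(p)=(\bar\psi)_{2p}-(\bar\psi)_{2p+N}$. The above multiplier changes sign under $m\to m+N$, so for $p\neq0$ we get:
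$$\hat f'(p)=\omega^{-2rp^2}\hat f(p)$$

Since $z_0=z_N=0$, both $\hat f(0)$ and $\hat f'(0)$ are positive. By Parseval they are equal, so the formula holds at $p=0$ as well. Evaluating a Gauss sum, we obtain, for some $\gamma\in\mathbb T$:
$$f'(y)=\frac{\gamma}{\sqrt N}\sum_xf(x)\omega^{d(x-y)^2}$$

Since $f'$ is unimodular, $\xi(x)=\omega^{dx^2}f(x)$ is biunimodular. Finally, the line $\mathbb C\xi$ determines $f$, because $\hat f(0)>0$, and $f$ determines $f'$, hence $z$.
\end{proof}

The arithmetic of $\nu$ is governed by the following symmetric polynomial:
$$\Delta(x,y,z)=(z-x-y)^2-4xy=x^2-2x(y+z)+(y-z)^2$$

\begin{lemma}\label{tri}
For $m,g\in\Gamma$ the following hold:
\begin{enumerate}
\item $\nu(m)$ determines $m$ up to sign.

\item $\Delta(\nu(g),\nu(m),\nu(m+g))$ is an odd multiple of $N$.

\item $\nu(m+g)+\nu(m-g)\equiv2\nu(m)+2\nu(g)\pmod{2N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
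We have $\nu(m)\equiv rm^2\pmod N$ and $\nu(m)\equiv m+1\pmod2$. This gives (1), and also (2), because $\Delta(g^2,m^2,(m+g)^2)=0$. Assertion (3) is the parallelogram identity.
\end{proof}

Passing from vectors to equivalence classes costs only a polynomial factor:

\begin{lemma}\label{syl}
An equivalence class of complex Hadamard matrices of prime order $N$ contains at most $N^6$ circulant matrices, up to scalars.
\end{lemma}

\begin{proof}
Fix $H$ in the class. The monomial pairs $(P,Q)$ with $PHQ^{-1}=H$, taken modulo the common scalars, form a group which embeds in $S_N\times S_N$. By Sylow's theorem, it has at most $N^2$ conjugacy classes of elements of order $N$.

Let $S$ be the cyclic shift. A circulant $H_1=P_1HQ_1^{-1}$ gives the element $(P_1^{-1}SP_1,Q_1^{-1}SQ_1)$, of order $N$. If $H_1,H_2$ give conjugate elements, then $H_2=PH_1Q^{-1}$, where $P,Q$ are monomial and commute with $S$ up to a scalar. Such matrices are multiples of the $N^2$ matrices $S^p\,{\rm diag}(\omega^{p'x})$. This leaves at most $N^4$ choices for $H_2$, up to scalars.
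\end{proof}

\section{Resonant blocks}

From now on $X$ is a large number, $q$ is a power of $3$, and:
$$Y=\sqrt X,\qquad X^{0.001}\leq q<3X^{0.001},\qquad M=10^6,\qquad k=\lfloor X^\varepsilon\rfloor$$

Note that $k\leq q^{0.01}$. The constants in $O,\ll,\asymp$ are absolute, and $o(1)$ refers to $X\to\infty$.

We use two standard facts, valid for $0<|e|\leq X^{O(1)}$. First, $e$ has at most $X^{o(1)}$ divisors. Second, the congruence $x^2\equiv c\pmod e$ has at most $X^{o(1)}\gcd(c,e)^\square$ solutions, where $j^\square$ denotes the largest integer whose square divides $j$.

\begin{definition}
Let $D\in[X,2X]$ with $D\equiv1\pmod{12}$. A block of discriminant $D$ consists of a prime $a$ and an integer $u$ such that:
$$(q-8)a\leq\sqrt D\leq(q-5)a,\qquad1\leq u\leq a/q,\qquad D\equiv4(qu+a)^2\pmod{qa}$$
\end{definition}

Most discriminants carry many blocks:

\begin{proposition}\label{ex}
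All but $O(X^{2/3})$ of the above integers $D$ are the discriminant of $\gg Y/(q^4\log X)$ blocks.
\end{proposition}

\begin{proof}
We use the following two results.

(a) Gallagher's theorem \cite[Theorem 2]{gal}, see also \cite{bsh}. If $q$ is a power of $3$ and $qx^{2/3}\leq h\leq x$, then each reduced class modulo $q$ contains $(1+o(1))h/(\varphi(q)\log x)$ primes of $[x,x+h]$, as $x\to\infty$.

(b) The large sieve, in dual form \cite{mon}. If the points $\alpha\in\mathbb R/\mathbb Z$ are $\delta$-separated and $I$ is an interval of integers, then $\sum_{j\in I}|\sum_\alpha c_\alpha e^{2\pi ij\alpha}|^2\ll(|I|+\delta^{-1})\sum_\alpha|c_\alpha|^2$.

We cover our integers $D$ by $O(q^2)$ progressions of the following form, where $Z\asymp Y$ and $D_0\equiv1\pmod3$:
$$Z\leq\sqrt D\leq Z(1+1/q),\qquad D=D_0+qj$$

Each progression has $O(X/q^2)$ terms. Fix one, and let $\mathcal P$ be the set of primes satisfying:
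$$\frac{Z(1+1/q)}{q-5}\leq a\leq\frac Z{q-8},\qquad4a^2\equiv D_0\pmod q$$

This interval has length $\sim2Z/q^2$, and $D_0$ is a square modulo $q$. By (a) we have $|\mathcal P|\asymp Y/(q^3\log X)$.

A prime $a\in\mathcal P$ gives a block whenever $D$ lies in one of the $\lfloor a/q\rfloor$ distinct classes $4q^2u^2$ modulo $a$. We expand the indicator function of this event in a Fourier series in $j$, and we sum over $\mathcal P$. The constant term is $\mu\asymp Y/(q^4\log X)$. The other frequencies are fractions with denominators in $\mathcal P$, so they are $\gg q^2/X$ apart. By Parseval, the squared moduli of their coefficients sum up to at most $\mu$.

By (b), the sum of the indicators is below $\mu/2$ for $O(X/(q^2\mu))$ values of $j$. The total number of exceptions is therefore $O(X/\mu)=O(X^{2/3})$.
\end{proof}

In what follows we only keep the blocks with $D=\ell N$, where $N$ is prime and $\ell\in\{1,5,7,11\}$ is congruent to $N$ modulo $12$. Given such a block, we set:
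$$n=qa,\qquad t_1=-t_2=2(qu+a),\qquad t_3=-t_4=2(qu-a),\qquad A_i=\frac{(n+t_i)^2-D}{4n}$$

The $t_i$ are distinct, even, prime to $n$, and satisfy $|t_i|\leq4a$. They are the four square roots of $D$ modulo $n$. Since $5a\leq n-\sqrt D\leq8a$, the $A_i$ are positive integers, with $A_i\asymp Y/q$.

We denote by $i\to i'$ the involution exchanging $1,2$ and exchanging $3,4$. For each $i$, consider the following triple:
$$(A,B,C)=(A_i,\ n-A_i-A_{i'},\ A_{i'})$$

We have $A-C=t_i$ and $B^2-4AC=D$, so this triple determines the block. Moreover, with a sign depending only on $i$:
\begin{equation}\label{box}
A,C\asymp Y/q,\qquad B\asymp Y,\qquad2(A+B+C)\equiv\pm q(A-C)\pmod{q^2}
\end{equation}

Next, we attach frequencies to the block. For each $N$ fix an odd quadratic nonresidue $r_N$. Choose $r\in\{1,r_N\}$ and $\kappa\in\mathbb Z_N$ with $4rn\kappa^2=1$, and define $s_i\in\Gamma$ by:
$$s_i\equiv\kappa(n+t_i)\pmod N,\qquad s_i\equiv A_i+1\pmod2$$

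Then $\nu(s_i)=A_i$, and we have the resonance relation:
$$s_1+s_2=s_3+s_4$$

\begin{definition}
A word is a formal sum $\sum x_is_i$ with $x_i\in\mathbb Z$, taken modulo this relation. Its length is the least possible $\sum|x_i|$. We use the same symbol for its value in $\Gamma$.
\begin{enumerate}
\item The generators are the words $\pm s_i$, and the links are the words $\pm s_i\pm s_{i'}$.

\item The harmonics are the words $xs_i+ys_{i'}$ with $|x|+|y|\leq M$ and $x,y$ not both even.
\end{enumerate}
We set $\lambda(m)=\nu(m)/\sqrt D$ and $w(m)=|\lambda(m)|$. An element $m\in\Gamma^*$ is called soft if $w(m)\leq q^{-0.2}$, and hard otherwise.
\end{definition}

By Lemma \ref{tri} (2), if $m$ and $g$ are soft then $w(m+g)\gg1$. For words, we have:

\begin{lemma}\label{words}
The words of a block have the following properties:
\begin{enumerate}
\item Distinct words of length $\leq\sqrt q$ are distinct modulo $N$.

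\item Modulo $2N$, we have $\nu(xs_i+ys_{i'})\equiv Ax^2+Bxy+Cy^2$ if $x,y$ are not both even. If both are even, $N$ must be added.

\item A nonzero word $G$ of length $\leq2M$ is of one of three types. It is an odd multiple of a generator, and $w(G)\asymp1/q$. Or it is $xs_i+ys_{i'}$ with $x,y$ nonzero and not both even, and $\lambda(G)=xy+O(1/q)$. Or else $w(G)\gg Y/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
A word is determined by $\alpha=\sum x_i$, $\beta=x_1-x_2$, $\gamma=x_3-x_4$. Its value modulo $N$ is $\kappa U$, where:
$$U=\alpha n+\beta t_1+\gamma t_3$$

(1) If a word of length $\leq2\sqrt q$ vanishes modulo $N$, then $U=0$. Since $|\beta t_1+\gamma t_3|<n$, we get $\alpha=0$ and $qu(\beta+\gamma)+a(\beta-\gamma)=0$. As $a\nmid qu$, this forces $\beta=\gamma=0$.

(2) Modulo $N$, this follows from the identity:
$$4n(Ax^2+Bxy+Cy^2)=\big((n+t_i)x+(n-t_i)y\big)^2-D(x-y)^2$$
Modulo $2$ the two sides differ by $(x+1)(y+1)$, because $B$ is odd.

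(3) If $\beta\gamma=0$, the word is of the form in (2), and we use $B=\sqrt D+O(Y/q)$. Otherwise, write $U^2-4n\nu(G)=jN$. We have $t_3\equiv t_1\pmod a$ and $t_3\equiv-t_1\pmod q$, and so:
$$j\equiv\ell(\beta+\gamma)^2\pmod a,\qquad j\equiv\ell(\beta-\gamma)^2\pmod q$$
The right-hand sides are distinct and bounded, so $|j|\geq a/2$. Since $U^2\ll X$, we obtain $|\nu(G)|\gg X/q$.
\end{proof}

With the notations in this proof, we attach to a nonzero word $G$ of length $\leq2M$ the integer $E(G)=(U^2-(\beta+\gamma)^2D)/a$. It satisfies:
\begin{equation}\label{E}
E(G)\equiv4qrG^2\pmod N,\qquad0<|E(G)|\ll qY
\end{equation}

\begin{lemma}\label{fib}
Fix such a formal word $G$, and an integer $e\neq0$. There are $O(X)$ blocks with $E(G)=e$. At most $X^{o(1)}(1+Y/|e|)$ of them belong to a given $N$.
\end{lemma}

\begin{proof}
We have $U=(\beta+\gamma)t_1+(\alpha q-4\gamma)a$. If $\beta+\gamma=0$, then $e$ determines $a$, and then $D$ determines $u$. Both assertions follow.

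If $\beta+\gamma\neq0$, then $a,u,e$ determine $D$, which gives the first assertion. For fixed $D$ we have $U\ll Y$ and $U^2\equiv(\beta+\gamma)^2D\pmod e$, and the right-hand side has bounded gcd with $e$. This leaves $X^{o(1)}(1+Y/|e|)$ values of $U$. Each of them determines $a$, and then $t_1$.
\end{proof}

\section{Small divisors}

We now control the interaction of a block with all the soft elements of $\Gamma$.

\begin{definition}
A block is good if it satisfies the following conditions.
\begin{enumerate}
\item[(G1)] If $g$ is a harmonic, $m$ is soft and $w(m+g)\leq q^{12}$, then:
$$w(m)\max(1,w(m+g))\geq q^{-1.1}$$

\item[(G2)] If in addition $g=\pm s_i$, then $w(m)w(m+g)\geq q^{-2/3}$, unless $m=ps_{i'}$ with $p$ odd and $|p|\leq q^{0.45}$.

\item[(G3)] If $g$ is a link and $m,m+g$ are soft, then $m,m+g$ are generators.

\item[(G4)] If $G$ is a nonzero word of length $\leq2M$, then $|E(G)|\geq Y/q^5$. Moreover, for $m,m+G\neq N$, the product $w(m)w(m+G)$ is always at least $q^{-10}$, and it is at most $q^{12}$ for at most $q^{18}$ values of $m$.
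\end{enumerate}
\end{definition}

Counting over all the primes $N$, there are $X^{o(1)}Y^3q^{-4}$ blocks. Most of them are good:

\begin{proposition}\label{bad}
At most $X^{o(1)}Y^3q^{-4.1}$ blocks are not good.
\end{proposition}

\begin{proof}
There are $O(1)$ choices for $\ell$ and for the formal word involved, so we fix them. The conditions are invariant under $(m,g)\to(-m,-g)$. For (G1--G3) we count the triples $(A,B,C)$ in \eqref{box}.

(1) Assume that (G1) or (G2) fails at $g=xs_i+ys_{i'}$ and $m$. We set $\delta=q^{-1.1}$ in the first case, and $\delta=q^{-2/3}$ in the second case. We also set:
$$e=\nu(g)=Ax^2+Bxy+Cy^2,\qquad\nu=\nu(m),\qquad b=|\nu(m+g)-\nu-e|$$

By Lemma \ref{tri} we have $b^2-4e\nu=jN$, with $j$ odd. Since $e\nu=o(N)$, we have $j\geq1$ and $b\asymp\sqrt jY$. Thus $\sqrt j\ll\max(1,w(m+g))$, and in the case of (G2) this maximum is $\ll w(m+g)$. We conclude that:
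\begin{equation}\label{cnt}
\ell b^2-4\ell e\nu=j(B^2-4AC),\qquad1\leq j\ll q^{24},\qquad|\nu|\ll\delta Y/\sqrt j
\end{equation}

(2) Condition (G1). We split the triples into lines of the following form:
$$(A,B,C)+\tau(y^2,-2xy,x^2),\qquad\tau\in q^2\mathbb Z$$

A box $|A|,|C|\ll Y/q$, $|B|\ll Y$ contains $O(Y^3/q^4)$ solutions of the congruence in \eqref{box}. With suitable constants, each line through a block has $\gg Y/q^3$ points in this box. So there are $O(Y^2/q)$ lines to be considered.

Fix a line, based at a block of discriminant $D_0$, and fix $j$. Along the line $e$ is constant, $\tau\ll Y/q$, and the discriminant is $D_0-4e\tau$. Thus \eqref{cnt} reads:
$$\ell b^2-jD_0=4e(\ell\nu-j\tau)$$

Since $\gcd(e,D_0)\leq11$, the number $\ell b$ lies in $X^{o(1)}j^\square$ classes modulo $e$. The right-hand side is $O(|e|jY/q)$, so $b$ lies in an interval of length $O(|e|\sqrt j/q)$. Given $b$, the number $\ell\nu-j\tau$ is known, and the bound on $\nu$ leaves $O(\delta Yj^{-3/2}q^{-2})$ values of $\tau$. Here we use that this last quantity exceeds $1$. The total count is at most:
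$$X^{o(1)}\,\frac{Y^2}q\sum_{j\ll q^{24}}j^\square\left(1+\frac{\sqrt j}q\right)\frac{\delta Y}{j^{3/2}q^2}\leq X^{o(1)}\,\frac{\delta Y^3}{q^3}=X^{o(1)}Y^3q^{-4.1}$$

(3) Condition (G2). Here $e=A$, and \eqref{cnt} reads:
$$\ell b^2-jB^2=4A(\ell\nu-jC)$$

Suppose that both sides vanish. Since $\ell$ is squarefree, we get $j=\ell p^2$ with $p$ odd, and $\nu=p^2C$. As $m$ is soft we have $p\ll q^{0.4}$, and Lemma \ref{tri} (1) gives $m=\pm ps_{i'}$. This is the allowed exception.

Otherwise, $j,B,b$ leave $X^{o(1)}$ choices for the divisor $A$. Given $j$ and $B$, the number $b$ lies within $O((Y/q)(\delta/j+\sqrt j/q))$ of $\sqrt{j/\ell}\,B$. Given $j,B,b,A$, we know $\ell\nu-jC$, and we know $C$ modulo $q^2$ by \eqref{box}. The total count is at most:
$$X^{o(1)}\sum_{j\ll q^{24}}Y\cdot\frac Yq\left(\frac\delta j+\frac{\sqrt j}q\right)\frac{\delta Y}{j^{3/2}q^2}\leq X^{o(1)}Y^3q^{-13/3}$$

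(4) Condition (G3). Let $g=s_i\pm s_{i'}$ and $e=\nu(g)=A\pm B+C$. Set $\nu=\nu(m)$, $\nu'=\nu(m+g)$ and $t=\nu-\nu'$. The number $\Delta(e,\nu,\nu')=(1+o(1))D$ is a multiple of $N$, so it equals $D$. Since $D=\Delta(e,A,C)$, we get:
$$D=e^2-2e(\nu+\nu')+t^2=e^2-2e(A+C)+t_i^2$$

If $t=\pm t_i$ then $\{\nu,\nu'\}=\{A,C\}$, so $m,m+g$ are generators.

When $e=n$, the number $t$ is a square root of $D$ modulo $n$, with $|t|<n/2$. So $t$ is one of $t_1,\ldots,t_4$. Since $g=s_i+s_{i'}$ for every $i$, the previous remark applies.

When $e=A-B+C$ and $t\neq\pm t_i$, the number $e$ divides $t^2-t_i^2\neq0$. There are $O(Y/q)$ choices for $t_i$, then $O(Yq^{-0.2})$ for $t$, then $X^{o(1)}$ for $e$. Finally $n=-e+O(Y/q)$ is known modulo $q^2$, which leaves $O(Y/q^3)$ choices. These data determine the triple, so the total count is at most $X^{o(1)}Y^3q^{-4.2}$.

(5) Condition (G4). By Lemma \ref{fib}, there are $O(Y^3q^{-5})$ blocks with $|E(G)|<Y/q^5$.

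For $\delta\in\{q^{-10},q^{12}\}$, we now count the pairs formed by a block and an element $m$ with $0<w(m)w(m+G)\leq\delta$. Set $\nu=\nu(m)$, $\nu'=\nu(m+G)$ and $e=E(G)$. Then $0<|\nu\nu'|\leq2\delta X$, and by \eqref{E} the prime $N$ divides $\Delta(e,4q\nu,4q\nu')$.

If this integer is nonzero, then $e,\nu,\nu'$ leave $O(1)$ choices for $N$. There are $X^{1+o(1)}\delta$ pairs $(\nu,\nu')$. Summing the second bound in Lemma \ref{fib} over $e$, we obtain a count of $X^{o(1)}\delta qY^3$.

If this integer is zero, then $\nu\nu'$ is a square. There are $X^{o(1)}\sqrt{\delta X}$ such pairs, each giving at most two values of $e$, and so $O(X)$ blocks.

The total count is thus at most $X^{o(1)}Y^3(q\delta+\sqrt\delta)$. At $\delta=q^{-10}$ this is $X^{o(1)}Y^3q^{-5}$. At $\delta=q^{12}$, dividing by $q^{18}$ gives the same bound.
\end{proof}

In order to combine several blocks, we need a bound for the points on a modular parabola. The differencing argument below is standard; see \cite{cgo} for related results.

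\begin{lemma}\label{par}
Let $\mathcal R\subset\mathbb Z_N$ be the set of $x$ such that $4qrx^2$ is congruent to an integer of absolute value at most $L=q^2Y$. For any nonzero $p\in\mathbb Z_N$ we have:
$$\#\{x\in\mathcal R\,|\,x+p\in\mathcal R\}\leq q^4\sqrt Y$$
\end{lemma}

\begin{proof}
Let $T$ be this number, and let $R=4qr$. A solution $x$ gives integers $\alpha\equiv Rx^2$ and $\beta\equiv Rp(2x+p)$, with $|\alpha|\leq L$ and $|\beta|\leq2L$. The integer $\beta$ determines $x$, and we have:
$$\beta^2\equiv Rp^2(4\alpha+2\beta-Rp^2)\pmod N$$

For two solutions, $\beta^2-\beta'^2$ therefore lies in $O(L)$ classes modulo $N$, and so takes $O(L^3/N)$ integer values. A nonzero value comes from at most $X^{o(1)}$ pairs, and the value $0$ from at most $2T$ pairs. Thus $T^2\leq X^{o(1)}q^6Y+2T$, as required.
\end{proof}

Consider $k$ blocks having the same $N$ and $r$. A word is now a formal sum $G_1+\ldots+G_k$ of words of these blocks, and its length is the sum of the lengths. We call it mixed if at least two of its components are nonzero.

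For the $j$-th block, let $\mathcal V_j$ be the set of hard elements $m$ such that, for some harmonic $g$ of this block, $m+g$ is soft and $w(m)w(m+g)\leq q^{12}$.

\begin{theorem}\label{sel}
For all but $O(X^{1-\varepsilon})$ of the primes $N$ with $\ell N\in[X,2X]$, there are $k$ good blocks, having the same $r$, with the following properties:
\begin{enumerate}
\item[(S1)] Any mixed word $G$ of length $\leq2M$ is nonzero modulo $N$, and satisfies $w(G)\geq X^{0.2}$, as well as $w(m)w(m+G)\geq X^{-0.3}$ whenever $m,m+G\neq N$.

\item[(S2)] The sets $\mathcal V_1,\ldots,\mathcal V_k$ are pairwise disjoint.
\end{enumerate}
\end{theorem}

\begin{proof}
We combine Propositions \ref{ex} and \ref{bad} with Markov's inequality. All but $X^{1+o(1)}q^{-0.1}$ of our primes have at least $Y/q^5$ good blocks with the same $r$. Fix such a prime, and choose $k$ of these blocks, independently and uniformly.

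Consider a nonzero formal word of length $\leq2M$ in one random block. By \eqref{E}, its residue modulo $N$ lies in $\mathcal R$, and determines $E$. By (G4) and Lemma \ref{fib}, each residue is taken with probability at most $q^{11}/Y$. By Lemma \ref{par}, the sum of two independent words of this kind takes each nonzero residue with probability at most $q^{26}Y^{-3/2}$. It vanishes with probability at most $q^{11}/Y$.

By Lemma \ref{tri} (1), condition (S1) excludes $O(X^{0.7}\log X)$ residues. We condition on all the components of $G$ except for two nonzero ones. The probability of failure is then:
$$\ll q^{11}Y^{-1}+q^{26}X^{-0.05}\log X\ll X^{-0.023}$$
There are $O(k^{2M})=O(X^{0.02})$ words to be considered, so (S1) holds with probability $1-o(1)$.

The soft elements reduce into $\mathcal R$. By Lemma \ref{par}, a given hard element therefore belongs to $\mathcal V_j$ with probability $O(q^{15}Y^{-1/2})$. By (G4) we have $|\mathcal V_i|\ll q^{18}$. So (S2) fails with probability $O(k^2q^{33}Y^{-1/2})=o(1)$.
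\end{proof}

\section{Exact solutions}

We fix $N$, $r$ and $k$ blocks as in Theorem \ref{sel}. The generators, links and harmonics are now those of all these blocks, and there are $O(k)$ of them.

Let $\mathcal B\subset\Gamma^*$ be the set of values of the nonzero words of length $\leq M$. By Lemma \ref{words} and (S1), these words have distinct values, and:
\begin{itemize}
\item A soft word of length $\leq2M$ is an odd multiple of a generator, and has $w\asymp1/q$.

\item A hard harmonic has $w\asymp1$.

\item An element of $\mathcal B$ which is not a harmonic has $w\geq X^{0.2}$.
\end{itemize}

We rescale \eqref{main} by setting $z=\theta y$, with $\theta=\pi\sqrt D/2N\asymp X^{-1/2}$. Let $P,P_S,P_H,P_{\mathcal B}$ be the Fourier projections onto $\Gamma^*$, the soft elements, the hard elements, and $\mathcal B$. Let $K$ be the Fourier multiplier $K(m)=\theta\cot(\theta\lambda(m))$. The equation becomes $F(y)=0$ in $\mathcal X$, where:
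$$F(y)=K^{-1}y-P\Phi(y),\qquad\Phi(y)=\frac{1-\sqrt{1-\theta^2y^2}}{\theta^2}=\frac{y^2}2+\frac{\theta^2y^4}8+\ldots$$

On $\Gamma^*$ we have $w\gg X^{-1/2}$, $|K|\leq1/w$ and $|K^{-1}|\ll X^{3/2}$. When $w(m)\ll1$, we have $K(m)^{-1}=\lambda(m)+O(1/X)$. Note also that $K(0)=0$.

Let $|m|$ be the least length of a word with value $m$ if $m\in\mathcal B\cup\{0\}$, and let $|m|=M+1$ otherwise. With $\rho(m)=q^{|m|/100}$, we define two norms:
$$\|f\|=\sum_{m\in\Gamma}|f_m|\rho(m),\qquad\|f\|_*=\sum_{m\in\Gamma^*}|f_m|\rho(m)\max\left(1,\frac{q^{-0.1}}{\sqrt{w(m)}}\right)$$

The first one is an algebra norm. On $\mathcal X$ we have $\|f\|\leq\|f\|_*\ll X^{1/4}\|f\|$, and the two norms agree on functions with hard spectrum.

For each block, set $\lambda_i=\lambda(s_i)\asymp1/q$ and $\Pi=\sqrt{\lambda_1\lambda_2\lambda_3\lambda_4}$. Choose $c_i=\pm\sqrt{\Pi/\lambda_i}$, with an even number of minus signs. There are $8$ such choices, and each of them satisfies:
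\begin{equation}\label{four}
\lambda_ic_i^2=c_1c_2c_3c_4=\Pi,\qquad|c_i|\asymp q^{-1/2}
\end{equation}

Our approximate solution is $y^0=y^1+y^2$, where the superscripts are labels, and:
$$y^1=\sum_{\rm blocks}\ \sum_{i=1}^4c_i(\chi_{s_i}+\chi_{-s_i}),\qquad y^2=\tfrac12KP(y^1y^1)$$

The only harmonics in the spectrum of $y^2$ are the links. Since $K(s_i\pm s_{i'})=\pm1+O(1/q)$, the corresponding coefficients are:
\begin{equation}\label{link}
y^2_{s_1+s_2}=c_1c_2+c_3c_4+O(q^{-2}),\qquad y^2_{s_i-s_{i'}}=-c_ic_{i'}+O(q^{-2})
\end{equation}

\begin{lemma}\label{app}
We have $\|F(y^0)\|_*\ll q^{-1.44}$.
\end{lemma}

\begin{proof}
We have $\|y^1\|\ll q^{-0.48}$ and $\|y^2\|\ll q^{-0.96}$. Up to an error $O(X^{-3/4})$ in $\|\cdot\|_*$:
$$F(y^0)=K^{-1}y^1-P(y^1y^2)-\tfrac12P(y^2y^2)$$

The hard part has norm $O(q^{-1.44})$. On the soft part, the extra weight in $\|\cdot\|_*$ is $O(q^{0.4})$, so the last term contributes $O(q^{-1.52})$. The part of $y^2$ away from the links has norm $O(X^{-0.2})$, and is negligible.

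By (G3), what remains is supported by the generators. By \eqref{four} and \eqref{link}, the coefficient at $s_1$ is $\lambda_1c_1-c_2c_3c_4+O(q^{-5/2})=O(q^{-5/2})$, and similarly for the other generators. Their total contribution is $O(q^{-2})$.
\end{proof}

We will work in the following neighborhood of $y^0$:
$$\mathcal Y=\left\{y^0+\zeta\ \Big|\ \zeta\in P_{\mathcal B}\mathcal X,\ \|P_S\zeta\|\leq q^{-0.8},\ \|K^{-1}P_H\zeta\|\leq q^{-1.2}\right\}$$

Fix $y\in\mathcal Y$. We have $F'(y)=K^{-1}-PV$, where $V$ is the multiplication by the real even function $V=\Phi'(y)$. Here $\|V-y\|\ll1/X$ and $\|V\|\ll q^{-0.48}$. For a harmonic $g$, the number $v_g=|V_g|\rho(g)$ satisfies:
$$v_g\ll\begin{cases}
q^{-0.49}&\text{if $g$ is a generator}\\
q^{-0.8}&\text{if $g$ is not a generator}\\
q^{-1.2}&\text{if $g$ is hard and is not a link}
\end{cases}$$

An edge is a pair $m,m'\in\Gamma^*$, possibly equal. Its label is $g=m'-m$, and its strength is:
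$$\sigma(m,m')=\frac{v_g}{\sqrt{w(m)w(m')}}$$

Consider an edge whose label is a harmonic, and whose end $m$ is soft. We call it:
\begin{itemize}
\item long, if $w(m')>q^{12}$;

\item special, if $m=ps_{i'}$ and $m'=m\pm s_i$ within one block, with $p$ odd and $|p|\leq q^{0.45}$;

\item central, if $m'$ is soft and the label is a link;

\item ordinary, in all the other cases.
\end{itemize}

\begin{lemma}\label{edge}
The strengths satisfy the following estimates:
\begin{enumerate}
\item The sum of $\max_m\sigma(m,m+g)$, over all $g\in\Gamma$ which are not harmonics, is $O(X^{-0.05})$.

\item An edge labelled by a harmonic has strength at most $q^5$.

\item A special edge has $w(m')\gg1$, and strength $O(q^{0.01})$.

\item An ordinary edge has strength $O(q^{-0.1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The numbers $v_g$ with $g\in\mathcal B$ not a harmonic sum up to $O(X^{-0.2})$. For these labels $w(m)w(m+g)\geq X^{-0.3}$, by (G4) and (S1). The numbers $v_g$ with $g\notin\mathcal B$ sum up to $O(1/X)$, and we always have $w(m)w(m+g)\gg1/X$.

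(2) This follows from (G4).

(3) Both $m$ and the label are soft, so $w(m')\gg1$. Also, $w(m)=p^2\lambda_{i'}\gg1/q$.

(4) If $m'$ is soft, then the label is hard and is not a link. By (G1) both ends have $w\geq q^{-1.1}$, so the strength is $O(q^{-1.2+1.1})$.

If $m'$ is hard, then (G1) gives $w(m)w(m')\geq q^{-1.3}$. When the label is not a generator, the strength is $O(q^{-0.8+0.65})$. When it is a generator, (G2) gives the bound $O(q^{-0.49+1/3})$.
\end{proof}

The long and special edges need not be weak. They are handled by a cancellation between the frequencies $m+g$ and $m-g$, which is the main point in the next proof.

\begin{proposition}\label{lin}
For $y\in\mathcal Y$ the operator $F'(y)$ is invertible on $\mathcal X$, and $\zeta=F'(y)^{-1}f$ satisfies:
$$\|K^{-1}P_S\zeta\|_*\ll\|f\|_*,\qquad\|K^{-1}P_H\zeta-P_HVP_S\zeta\|\ll\|f\|_*$$
With $\mathcal Y$ unchanged, the same holds if $\rho$ is replaced by $1$ in these norms.
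\end{proposition}

\begin{proof}
The proof is the same for both weights, since the bounds on $v_g$ hold for both. We write $V_{SH}=P_SVP_H$, and so on. All operator norms refer to $\|\cdot\|_*$, so they are bounded by weighted column sums. We will use $\rho(m+g)\leq\rho(m)\rho(g)$ throughout.

(1) Terms involving hard elements. Since $|K|\leq q^{0.2}$ on these, we have $\|V_{HH}K\|\ll q^{-0.28}$.

For $m$ soft and $m'$ hard, consider the quantity $\sigma(m,m')/\sqrt{w(m')}$. By Lemma \ref{edge}, it is at most $q^{-1}$ on long edges, $O(q^{0.01})$ on special edges, and $O(1)$ on ordinary edges. Its sum over all the edges having one given end is therefore $O(q^{0.02})$. Inserting the weights, we get:
$$\|V_{SH}K\|\ll q^{-0.08},\qquad\|KV_{HS}K\|\ll q^{0.12},\qquad\|V_{HH}KV_{HS}K\|\ll q^{-0.36}$$

(2) The Schur complement. Consider the following operator on the soft elements:
$$\Sigma=V_{SS}+V_{SH}KV_{HS}$$

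Its entries are sums over edges $m,m''$, and over paths $m,m',m''$ with $m'$ hard. In the weighted column sum of $\Sigma K$ at $m$, an edge contributes at most $\sigma(m,m'')$, and a path contributes at most $\sigma(m,m')\sigma(m',m'')$.

The terms having a label which is not a harmonic contribute $O(kq^5X^{-0.05})$ in total. There remain $O(k^2)$ terms in each column. The edges among them are either ordinary, contributing $O(q^{-0.1})$, or central. For the paths, with labels $g,g'$, we distinguish the following cases.

(a) The labels come from different blocks. By (S2) one edge has strength at most $q^{-6}$, and the other one has strength at most $q^5$. The contribution is at most $q^{-1}$.

(b) The labels come from the same block, $g+g'\neq0$, and the edges are long. Applying (G4) to the word $g+g'$, the contribution is at most:
$$\frac{v_gv_{g'}}{w(m')\sqrt{w(m)w(m'')}}\leq q^{-12}q^5$$

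(c) One edge is ordinary, and the other one is ordinary or special. The contribution is $O(q^{-0.09})$.

(d) We have $g'=-g$, and the edge $m,m+g$ is long or special. We group this path with the path through $m-g$, which is then not counted separately. Since $V$ is even, their sum is $V_g^2(K(m+g)+K(m-g))$. This remains correct when $m-g=0$, because $K(0)=0$. By Lemma \ref{tri} (3), and the formula $\cot x+\cot x'=\sin(x+x')/(\sin x\sin x')$, we have:
$$|K(m+g)+K(m-g)|\ll\frac{w(m)+w(g)}{w(m+g)w(m-g)}$$
The contribution of the pair is therefore:
$$\ll\sigma(m,m+g)^2\cdot\frac{w(m)+w(g)}{w(m-g)}$$
In the long case, Lemma \ref{tri} (3) gives $w(m-g)\geq q^{12}-O(1)$, and we obtain $O(q^{-2})$. In the special case, $g$ is soft and $w(m-g)\gg1$, and we obtain $O(q^{-0.18})$.

(e) The path consists of two different special edges of the same block.

These cases cover all the paths. So, apart from the central edges and the paths in (e), each weighted column sum of $\Sigma K$ is $O(k^2q^{-0.09})=O(q^{-0.07})$.

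(3) The main term. By (G3), a central edge joins two generators of one block. In case (e) we have $ps_{i'}\pm s_i=p's_{j'}\pm s_j$, and by Lemma \ref{words} (1) this is an equality of words. Since the two edges are different, this forces $|p|=|p'|=1$. So $m,m''$ are again generators, and $m'$ is a link.

Let us compute the row of $s_1$ on even functions, so that the columns of $s_j$ and $-s_j$ are added. We use \eqref{link} and the definition of $\mathcal Y$. Up to errors $O(q^{-1.2})$, the terms are as follows:
\begin{itemize}
\item The central edges from $-s_2$ and $s_2$ give $c_1c_2+c_3c_4$ and $-c_1c_2$.

\item The paths through $s_1+s_2$, from $s_2,s_3,s_4$, give $c_1c_2$, $c_2c_4$, $c_2c_3$.

\item The path through $s_1-s_2$, from $-s_2$, gives $-c_1c_2$.
\end{itemize}

The row is thus $(0,c_3c_4,c_2c_4,c_2c_3)$, and the other rows are similar. Let $\Sigma_0$ be the operator acting on the generators of each block by the matrix with zero diagonal and off-diagonal entries $\Pi/(c_ic_j)$, and acting by $0$ on the other soft elements. Since $K\ll q$ on the generators, we have proved that, on even functions:
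$$\|(\Sigma-\Sigma_0)K\|\ll q^{-0.07}$$

Let $J$ be the $4\times4$ all-one matrix. By \eqref{four}, on the generators of a block we have:
$$K^{-1}-\Sigma_0=\Pi\cdot{\rm diag}(c_i)^{-1}(2-J)\,{\rm diag}(c_i)^{-1}+O(1/X)$$

The eigenvalues of $2-J$ are $\pm2$, so this matrix has an inverse of size $O(q)$. Hence $T=(K^{-1}-\Sigma_0)^{-1}$ exists on $P_S\mathcal X$, and $\|K^{-1}T\|\ll1$.

(4) Conclusion. With $R=KP_H+(1+KV_{HS})TP_S$, a direct computation gives:
$$1-F'(y)R=(V_{SH}+V_{HH})KP_H+(\Sigma-\Sigma_0+V_{HH}KV_{HS})TP_S$$

By the above estimates, this operator has norm $O(q^{-0.07})$. So $F'(y)$ is invertible, and $\zeta=Rf'$ with $\|f'\|_*\leq2\|f\|_*$. The two functions in the statement are $K^{-1}TP_Sf'$ and $P_Hf'$, and the result follows.
\end{proof}

We now correct $y^0$ in two stages, first inside $\mathcal B$, and then on the whole of $\Gamma^*$:

\begin{proposition}\label{sol}
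There is $y\in\mathcal X$ with $F(y)=0$ and $\|y\|_\infty\ll q^{-0.48}$, such that $y_{s_i}=c_i+O(q^{-0.8})$ for all the blocks and all $i$.
\end{proposition}

\begin{proof}
Let $y\in\mathcal Y$ and $\zeta=F'(y)^{-1}f$. Since $w\gg X^{-1/2}$, Proposition \ref{lin} gives, for both weights:
\begin{equation}\label{crude}
\|\zeta\|\ll X^{1/3}\|f\|_*
\end{equation}

The soft words of length $\leq2M$ have $w\asymp1/q$. So the part of $P_S\zeta$ supported by them has norm $O(q^{0.6}\|f\|_*)$. Only this part contributes to $P_{\mathcal B}(yP_S\zeta)$, and we have $\|V-y\|\ll1/X$. Using the second estimate in Proposition \ref{lin}, we obtain:
$$\|P_SP_{\mathcal B}\zeta\|\ll q^{0.6}\|f\|_*,\qquad\|K^{-1}P_HP_{\mathcal B}\zeta\|\ll q^{0.12}\|f\|_*$$

Now take $f=F(y^0)$, and consider the following differential equation:
$$\dot y=-P_{\mathcal B}F'(y)^{-1}f,\qquad y(0)=y^0$$

By Lemma \ref{app}, the speeds in the two seminorms defining $\mathcal Y$ are $O(q^{-0.84})$ and $O(q^{-1.32})$. The solution therefore exists and stays in $\mathcal Y$ for $0\leq t\leq1$. Along it we have:
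$$\frac d{dt}F(y)=-F(y^0)+F'(y)(1-P_{\mathcal B})\zeta$$

Let $\|\cdot\|_1$ be the unweighted $\ell^1$ norm of the Fourier coefficients. On $\Gamma^*-\mathcal B$ we have $\rho\geq q^{M/100}\geq X^{10}$, so \eqref{crude} gives $\|(1-P_{\mathcal B})\zeta\|_1\ll X^{1/3-10}$. The operator norm of $F'(y)$ for $\|\cdot\|_1$ is $O(X^{3/2})$. By integrating, we find that $\tilde y=y(1)$ satisfies:
$$\|F(\tilde y)\|_1\leq X^{-8}$$

By the unweighted version of \eqref{crude}, the operator $F'(\tilde y)^{-1}$ has norm at most $X$ for $\|\cdot\|_1$. Also, $F'$ is $2$-Lipschitz on the unit ball of this algebra norm. Hence $y\to y-F'(\tilde y)^{-1}F(y)$ is a contraction of the closed ball of radius $X^{-6}$ around $\tilde y$ in $\mathcal X$. Its fixed point has the required properties.
\end{proof}

We can now prove the result announced in the introduction:

\begin{theorem}\label{thm}
Let $\varepsilon=10^{-8}$. For all but $O(x^{1-\varepsilon})$ of the primes $N\leq x$, there are at least $\exp(N^\varepsilon)$ pairwise inequivalent symmetric circulant complex Hadamard matrices of order $N$, each of them equivalent to a matrix within entrywise distance $N^{-1/2-\varepsilon}$ of $F_N$. In particular, $C_N\geq\exp(N^\varepsilon)$ for these primes.
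\end{theorem}

\begin{proof}
Let $X$ be large, and let $N$ be as in Theorem \ref{sel}. There are $8^k$ choices for the signs of the numbers $c_i$. Since $|c_i|\asymp q^{-1/2}$, Proposition \ref{sol} turns them into $8^k$ distinct solutions $z=\theta y$ of \eqref{main}. These satisfy $\|z\|_\infty\ll X^{-1/2}q^{-0.48}$.

Proposition \ref{red} now gives $8^k$ pairwise non-proportional even biunimodular vectors. Their circulant matrices are symmetric, and lie within $N^{-1/2-\varepsilon}$ of the matrix $(\omega^{d(x-y)^2})$, which is equivalent to $F_N$. By Lemma \ref{syl}, they represent at least $8^k/N^6$ equivalence classes. Since $N\leq2X$, this number exceeds $\exp(N^\varepsilon)$ for large $X$.

Finally, we let $X$ range over the powers of $2$ up to $11x$, and we add up the exceptional sets.
\end{proof}

\section{Concluding remarks}

Theorem \ref{thm} passes to composite orders. If $N=pm$ with $p$ prime and $p\nmid m$, tensoring with a Gaussian vector of length $m$ gives $C_N\geq C_p$. If $p\mid m$, then $C_N=\infty$. The reciprocals of the exceptional primes have a finite sum, and almost every integer $N$ has a prime factor above $\exp(\sqrt{\log N})$. Thus $C_N$ grows faster than any power of $N$ along a set of integers of density one.

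Two questions are not settled by our method:
\begin{enumerate}
\item Does the bound hold for every large prime? We average over $N$ in Propositions \ref{ex} and \ref{bad}, and nowhere else. For a fixed $N$, conditions (G1) and (G2) concern the joint distribution of the roots of two quadratic congruences with a common modulus, and we do not know how to control this.

\item Does $C_N$ grow exponentially? Cho's theorem suggests that it does. Each prime has fewer than $\sqrt N$ blocks, so optimizing our exponents cannot give this. One would need to construct solutions far from the Gaussian vectors, or to bound the multiplicities in \cite{cho}, \cite{haa}.
\end{enumerate}

In the language of the glow, the remaining problem is to decide whether $\frac1N\log C_N$, the entropy of the set where the edge is reached, has a positive limit along the primes.

\end{document}
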